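# A Short Convergence Proof for Model Optimization with Deep Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Propagation and Optimization based Deep Model (PODM) of Liu et al. minimizes a nonconvex, nonsmooth objective by combining learned updates with a proximal safeguard. Its main theorem asserts that all limit points are critical, and that the whole sequence converges when the objective is semi-algebraic. However, the existing proof delegates the last assertion to Kurdyka–Łojasiewicz (KL) theory. In this work, we prove the whole theorem without that theory. On the one hand, both kinds of update satisfy a single inequality, which gives descent and criticality at once. On the other hand, this inequality bounds every step by a constant times a chord of one fixed curve. For a semi-algebraic objective, the coordinates of the curve are eventually monotone, so the sum of the chords telescopes. The only geometric inputs are the Tarski–Seidenberg theorem and the piecewise monotonicity of semi-algebraic functions of one variable.

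## 1 Introduction

Many learning and vision tasks lead to the model

$$\min_{\mathbf x\in\mathbb R^n}\ \Phi(\mathbf x):=f(\mathbf x)+g(\mathbf x),\tag{1}$$

with a smooth loss $f$ and a possibly nonconvex, nonsmooth regularizer $g$. A trained network can propose good updates for (1), but it offers no guarantee by itself. Liu et al. [1] therefore test each proposal and take a proximal gradient step whenever the test fails. Their Theorem 1 is the convergence guarantee for this scheme.

The hard part of that theorem is convergence of the whole sequence. Descent makes the *squares* of the step lengths summable, which does not prevent the iterates from wandering forever. The usual remedy is the nonsmooth KL inequality. We show that a direct comparison with a curve suffices.

### 1.1 Our Contributions

- We reduce both branches of PODM to one inequality (Proposition 1). It replaces the three separate estimates of the usual analysis: sufficient decrease, the subgradient bound, and convergence of objective values along subsequences.
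- We bound each step by a chord of a curve that maximizes the Moreau envelope over the sublevel sets of $\Phi$ (Proposition 2). The proof is one chain of four inequalities, and it replaces both the KL inequality and the summation argument built on it.
- We deduce all three assertions of [1, Theorem 1]. No desingularizing function, stratification or subdifferential calculus is used.

## 2 Existing Convergence Proofs: Reliance on the KL Inequality

The closest earlier arguments fall into two categories.

The first category, which includes [1], follows Attouch, Bolte and Svaiter [2] and Bolte, Sabach and Teboulle [3]. One verifies the three estimates above and invokes the KL inequality near the limit points. Concavity of the desingularizing function then gives a recursion for the step lengths, which is summed. The KL inequality for lower semi-continuous semi-algebraic functions is a substantial theorem in itself. In [4] it is obtained by stratification from Kurdyka's smooth inequality [5]. Variants of this route work with an envelope of the objective [6, 7].

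The second category treats exact proximal point steps as projections onto sublevel sets. This argument is due to Bolte, Daniilidis, Ley and Mazet [8]; see also [9, Section 4]. Its final summation is very short. However, it needs the KL inequality and, in addition, a theorem that converts this inequality into a Hausdorff-distance bound for sublevel sets.

We borrow two ideas from earlier work. The first is to select one extremal point per level and use the finite length of the resulting curve. This is the *talweg* idea of [5, 10], also used in [8, 11]. There the points are extremal for a derivative-type quantity, and one differentiates along the curve and then integrates. The second is to compare a proximal gradient step with $\Phi$ plus a quadratic, which is standard [12, 13].

To our knowledge, the choice of curve below and the comparison in Proposition 2 are new. They compare steps with chords directly, so the curve is never differentiated. The two semi-algebraic facts we quote are already ingredients of the proof of the KL inequality.

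## 3 Our Building-Blocks

We first recall the iteration of [1], and then define the two objects used in our analysis.

**Iteration:** Fix a symmetric matrix $\mathbf H$ and positive parameters $\mu^l,c^l,\gamma^l$. At stage $l\ge1$, a network maps $\mathbf x^{l-1}$ to a point $\mathbf x^l_{\mathcal A}$. Nothing is assumed about the network. As in [1, Eq. (4)], the candidate $\mathbf x^l_{\mathcal G}$ and its error vector $\boldsymbol\epsilon^l$ satisfy

$$\mathbf x^l_{\mathcal G}\in\arg\min_{\mathbf y}\ \Phi(\mathbf y)+\langle \mathbf y-\mathbf x^l_{\mathcal A},\mathbf H(\mathbf y-\mathbf x^l_{\mathcal A})\rangle-\langle\mathbf y,\boldsymbol\epsilon^l\rangle.\tag{2}$$

The candidate is accepted, that is, $\mathbf x^l=\mathbf x^l_{\mathcal G}$, if

$$\|\psi^l\|\le c^l\|\mathbf x^l_{\mathcal G}-\mathbf x^{l-1}\|,\qquad 
\psi^l:=\boldsymbol\epsilon^l+\tfrac{\mu^l}{2}(\mathbf x^l_{\mathcal G}-\mathbf x^{l-1})-\mathbf H(\mathbf x^{l-1}+\mathbf x^l_{\mathcal G}-2\mathbf x^l_{\mathcal A}).\tag{3}$$

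Otherwise one takes the proximal gradient step

$$\mathbf x^l\in\arg\min_{\mathbf y}\ g(\mathbf y)+\langle\nabla f(\mathbf x^{l-1}),\mathbf y-\mathbf x^{l-1}\rangle+\tfrac1{2\gamma^l}\|\mathbf y-\mathbf x^{l-1}\|^2.\tag{4}$$

**Parameters:** Let $L_f$ be a Lipschitz constant of $\nabla f$. The requirements $c^l<\mu^l/2$ and $\gamma^l<1/L_f$ of [1] are understood uniformly in $l$. That is, for some $m,M>0$,

$$\min\Big\{\tfrac{\mu^l}{2}-c^l,\ \tfrac1{2\gamma^l}-\tfrac{L_f}{2}\Big\}\ge m,\qquad 
\max\Big\{\mu^l+\|\mathbf H\|,\ \tfrac1{\gamma^l}\Big\}\le M.\tag{5}$$

This is automatic for constant parameters. The original proof uses the same conventions: it relies on (2) in Eq. (11) of its supplement, on $m$ in Eq. (23), and on $M$ when passing to the limit in Eq. (26). Section 5 shows that the theorem is false if any of these three is dropped. Our proof needs (2) only at accepted stages, and it allows $\mathbf H$ to vary with $l$ subject to (5). We put

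$$a:=\frac m2,\qquad b:=M+\frac{M^2}{2m}.$$

**Envelope:** Let $\Phi$ be proper, lower semi-continuous and coercive. Its Moreau envelope

$$E(\mathbf x):=\inf_{\mathbf y}\big\{\Phi(\mathbf y)+b\|\mathbf y-\mathbf x\|^2\big\}$$

is finite everywhere. As an infimum of continuous functions of $\mathbf x$, it is upper semi-continuous.

**Comparison Curve:** For $r\ge\min\Phi$, the sublevel set $K_r:=\{\mathbf x:\Phi(\mathbf x)\le r\}$ is nonempty and compact. Hence the set $Z_r$ of maximizers of $E$ on $K_r$ is also nonempty and compact. Define

$$\mathbf z(r):=\text{the lexicographically smallest point of }Z_r.$$

This point exists by compactness: minimize the first coordinate, then the second, and so on. The curve $\mathbf z$ need not be continuous. It depends only on $\Phi$ and $b$.

## 4 Convergence of PODM: A Comparison with One Curve

Throughout, $f$ is Lipschitz smooth, $g$ is proper and lower semi-continuous, and $\Phi$ is coercive. The sequence $\{\mathbf x^l\}$ is generated as in Section 3 from an arbitrary $\mathbf x^0$. Definitions and complete proofs are in the supplemental materials below.

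**Proposition 1.** *For every $l\ge1$ and every $\mathbf y\in\mathbb R^n$,*

$$\Phi(\mathbf x^l)+a\|\mathbf x^l-\mathbf x^{l-1}\|^2\le\Phi(\mathbf y)+b\|\mathbf y-\mathbf x^{l-1}\|^2.\tag{6}$$

Since $\Phi$ is proper, $r_l:=\Phi(\mathbf x^l)$ is therefore finite for $l\ge1$. Inequality (6) says that the envelope at the current point bounds the next value plus a multiple of the squared step. Within a sublevel set, this bound is largest on the curve $\mathbf z$. This gives the key estimate.

**Proposition 2.** *For every $l\ge1$,*

$$\|\mathbf x^{l+1}-\mathbf x^l\|\le\sqrt{b/a}\;\|\mathbf z(r_{l+1})-\mathbf z(r_l)\|.\tag{7}$$

Neither proposition requires semi-algebraicity. That assumption serves only to sum the right-hand side of (7).

**Theorem 1** ([1, Theorem 1]). *Let $\Omega$ be the set of limit points of $\{\mathbf x^l\}$. Then:*

1. *$\Omega$ is nonempty and compact.*
2. *Every point of $\Omega$ is a critical point of $\Phi$.*
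3. *If $\Phi$ is semi-algebraic, then $\sum_l\|\mathbf x^{l+1}-\mathbf x^l\|<\infty$, and $\{\mathbf x^l\}$ converges to a critical point of $\Phi$.*

## 5 Examples

This section is not used in the proofs. It shows why the conventions of Section 3 belong to the statement.

In practice, [1] computes the candidate by

$$\tilde{\mathbf x}^l=\arg\min_{\mathbf y}\ f(\mathbf y)+\langle\mathbf y-\mathbf x^l_{\mathcal A},\mathbf H(\mathbf y-\mathbf x^l_{\mathcal A})\rangle,$$

$$\mathbf x^l_{\mathcal G}\in\operatorname{prox}_{\gamma^lg}\big(\tilde{\mathbf x}^l-\gamma^l(\nabla f(\tilde{\mathbf x}^l)+\mu^l(\tilde{\mathbf x}^l-\mathbf x^{l-1}))\big),$$

and takes $\boldsymbol\epsilon^l$ from the first-order condition of (2). This guarantees (2) when the objective of (2) is convex. In general, (2) is an assumption, made explicitly in [1]. If $\Phi$ is differentiable at the candidate, then

$$\psi^l=\nabla\Phi(\mathbf x^l_{\mathcal G})+\big(\mathbf H+\tfrac{\mu^l}{2}\mathbf I\big)(\mathbf x^l_{\mathcal G}-\mathbf x^{l-1}).$$

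In all three examples, $n=1$ and $L_f=1$.

**Without (2):** Let $f=0$, and let $g(x)=-x^2$ on $[-2,2]$ and $+\infty$ elsewhere. Take $\gamma^l=1/4$, so that $\operatorname{prox}_{\gamma^lg}(p)=2p$ for $|p|\le1$. Take $H=1/2$, $\mu^l=1$, $c^l=1/4$, $x^0=1$ and $x^l_{\mathcal A}=-x^{l-1}$. Then $x^l_{\mathcal G}=-x^{l-1}$ and $\psi^l=0$. The iterates alternate between the noncritical points $\pm1$.

**Without $m$:** Keep the same $f,g,\gamma^l$, and take $H=1$ and $\mu^l=2$. The objective of (2) is now convex, so (2) holds. Put $t_l=1-2^{-l-1}$, $x^0=t_0$ and $x^l_{\mathcal A}=(-1)^lt_l-x^{l-1}$. Then $x^l_{\mathcal G}=(-1)^lt_l$ and $\psi^l=-2x^{l-1}$. With $c^l=2t_{l-1}/(t_l+t_{l-1})<\mu^l/2$, every candidate is accepted. The limit points are again $\pm1$.

**Without $M$:** Let $f(x)=x^2/2$ and $g=0$. Take $H=1/2$, $\mu^l=1$, $c^l=1/4$, $\gamma^l=4^{-l}$, $x^0=1$ and $x^l_{\mathcal A}=2x^{l-1}$. Then $x^l_{\mathcal G}=(1-\gamma^l)x^{l-1}$ and $\psi^l=(1-2\gamma^l)x^{l-1}$, so every candidate is rejected. Thus $x^l=\prod_{k=1}^l(1-4^{-k})\ge2/3$, whereas the only critical point is $0$. This is the familiar stalling caused by summable step sizes.

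## 6 Conclusions

We derived the convergence theorem of PODM from one inequality and one comparison curve. After Proposition 1 the algorithm plays no role, so the proof applies to any sequence satisfying (6). The argument does use (6) for all $\mathbf y$, and it uses semi-algebraicity. We therefore make no claim about the more general abstract setting of [2], which Theorem 1 does not require.

## Supplemental Materials

### A Definitions and Two Textbook Facts

**Definition 1.**

1. $f$ is *Lipschitz smooth* if it is differentiable on $\mathbb R^n$ and $\nabla f$ is $L_f$-Lipschitz. Integrating along a segment gives
$$|f(\mathbf x+\mathbf v)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf v\rangle|\le\tfrac{L_f}{2}\|\mathbf v\|^2.\tag{8}$$
2. $\Phi$ is *coercive* if it is bounded below and $\Phi(\mathbf x)\to\infty$ as $\|\mathbf x\|\to\infty$.
3. $\mathbf x^*$ is *critical* if $\mathbf 0\in\partial\Phi(\mathbf x^*)$. We verify this for the Fréchet subdifferential, where it means that $\Phi(\mathbf x^*)<\infty$ and $\Phi(\mathbf y)\ge\Phi(\mathbf x^*)-o(\|\mathbf y-\mathbf x^*\|)$. It then also holds for the limiting subdifferential, which is larger.
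4. A set is *semi-algebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semi-algebraic if its graph is. The graph of $\Phi$ is $\Gamma:=\{(\mathbf y,u)\in\mathbb R^{n+1}:\Phi(\mathbf y)=u\}$.

**Fact 1** (Tarski–Seidenberg [14, Section 2.2]). *A set defined from semi-algebraic conditions by finitely many Boolean operations and quantifiers over real variables is semi-algebraic.*

**Fact 2** (Monotonicity [15, Chapter 3]). *If $h:(\alpha,\beta)\to\mathbb R$ is semi-algebraic, with $\alpha\in\mathbb R$, then $h$ is monotone, possibly constant, on $(\alpha,\alpha+\eta)$ for some $\eta>0$.*

### B Proofs

**Proof of Proposition 1.** Write $\mathbf x=\mathbf x^{l-1}$, $\mathbf s=\mathbf x^l-\mathbf x$ and $\mathbf v=\mathbf y-\mathbf x$, and omit the other stage indices.

Suppose the candidate is accepted. Put $\mathbf q=2\mathbf H(\mathbf x-\mathbf x_{\mathcal A})-\boldsymbol\epsilon$. Up to an additive constant, the objective of (2) is $\Phi(\mathbf y)+\langle\mathbf v,\mathbf H\mathbf v+\mathbf q\rangle$. Hence

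$$\Phi(\mathbf x^l)+\langle\mathbf s,\mathbf H\mathbf s+\mathbf q\rangle\le\Phi(\mathbf y)+\langle\mathbf v,\mathbf H\mathbf v+\mathbf q\rangle.$$

The definition of $\psi$ reads $\mathbf H\mathbf s+\mathbf q=\frac\mu2\mathbf s-\psi$. By (3) and (5),

$$\langle\mathbf s,\mathbf H\mathbf s+\mathbf q\rangle\ge m\|\mathbf s\|^2,\qquad\|\mathbf q\|\le\big(\tfrac\mu2+c+\|\mathbf H\|\big)\|\mathbf s\|\le M\|\mathbf s\|.$$

Therefore

$$\Phi(\mathbf x^l)+m\|\mathbf s\|^2\le\Phi(\mathbf y)+M\|\mathbf v\|^2+M\|\mathbf s\|\|\mathbf v\|.$$

Since $M\|\mathbf s\|\|\mathbf v\|\le\frac m2\|\mathbf s\|^2+\frac{M^2}{2m}\|\mathbf v\|^2$, this gives (6).

Suppose the candidate is rejected. By (4),

$$g(\mathbf x^l)+\langle\nabla f(\mathbf x),\mathbf s\rangle+\tfrac1{2\gamma}\|\mathbf s\|^2\le g(\mathbf y)+\langle\nabla f(\mathbf x),\mathbf v\rangle+\tfrac1{2\gamma}\|\mathbf v\|^2.$$

Adding $f(\mathbf x)$ and applying (8) on both sides yields

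$$\Phi(\mathbf x^l)+\big(\tfrac1{2\gamma}-\tfrac{L_f}2\big)\|\mathbf s\|^2\le\Phi(\mathbf y)+\big(\tfrac1{2\gamma}+\tfrac{L_f}2\big)\|\mathbf v\|^2.$$

The left coefficient is at least $m\ge a$, and the right one is at most $1/\gamma\le M\le b$. $\square$

**Proof of Proposition 2.** We have

$$\begin{aligned}
r_{l+1}+a\|\mathbf x^{l+1}-\mathbf x^l\|^2
&\le E(\mathbf x^l)&&\text{by (6),}\\
&\le E(\mathbf z(r_l))&&\text{since }\mathbf x^l\in K_{r_l},\\
&\le\Phi(\mathbf z(r_{l+1}))+b\|\mathbf z(r_{l+1})-\mathbf z(r_l)\|^2&&\text{by the definition of }E,\\
&\le r_{l+1}+b\|\mathbf z(r_{l+1})-\mathbf z(r_l)\|^2&&\text{since }\mathbf z(r_{l+1})\in K_{r_{l+1}}.
\end{aligned}$$

Cancelling $r_{l+1}$ gives (7). $\square$

**Proof of Theorem 1.**

*Assertion 1.* Taking $\mathbf y=\mathbf x^{l-1}$ in (6) shows that $\{r_l\}_{l\ge1}$ is nonincreasing. It therefore has a limit $\Phi^*\ge\min\Phi$. All $\mathbf x^l$ with $l\ge1$ lie in the compact set $K_{r_1}$. The set of limit points of a sequence is closed, so $\Omega$ is nonempty and compact.

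*Assertion 2.* Let $\mathbf x^{l_j}\to\mathbf x^*$. By (6), $\Phi^*\le r_{l_j+1}\le\Phi(\mathbf y)+b\|\mathbf y-\mathbf x^{l_j}\|^2$ for every $\mathbf y$. Lower semi-continuity gives $\Phi(\mathbf x^*)\le\Phi^*$. Letting $j\to\infty$, we obtain

$$\Phi(\mathbf x^*)\le\Phi(\mathbf y)+b\|\mathbf y-\mathbf x^*\|^2\quad\text{for all }\mathbf y.$$

Hence $\mathbf x^*$ is critical.

*Assertion 3.* The curve $\mathbf z$ is semi-algebraic by Fact 1, because

$$\begin{aligned}
\mathbf x\in K_r&\iff\exists u\le r:\ (\mathbf x,u)\in\Gamma,\\
E(\mathbf x)\ge t&\iff\forall(\mathbf y,u)\in\Gamma:\ u+b\|\mathbf y-\mathbf x\|^2\ge t,\\
\mathbf x\in Z_r&\iff\mathbf x\in K_r\ \text{ and }\ \forall\mathbf x'\in K_r\ \forall t:\ \big(E(\mathbf x')\ge t\Rightarrow E(\mathbf x)\ge t\big),\\
\mathbf x=\mathbf z(r)&\iff\mathbf x\in Z_r\ \text{ and }\ \forall\mathbf x'\in Z_r:\ \mathbf x\le_{\rm lex}\mathbf x'.
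\end{aligned}$$

Its coordinates $z_1,\dots,z_n$ are then semi-algebraic too. By Fact 2, they are all monotone on some interval $(\Phi^*,\Phi^*+\eta)$.

The nonincreasing sequence $\{r_l\}$ either eventually equals $\Phi^*$ or eventually stays in this interval. In both cases there is an $N\ge1$ such that each sequence $\{z_i(r_l)\}_{l\ge N}$ is monotone. These sequences are bounded, because $\mathbf z(r_l)\in K_{r_1}$. Proposition 2 and telescoping now give

$$\sum_{l\ge N}\|\mathbf x^{l+1}-\mathbf x^l\|
\le\sqrt{\frac ba}\,\sum_{i=1}^n\sum_{l\ge N}|z_i(r_{l+1})-z_i(r_l)|
=\sqrt{\frac ba}\,\sum_{i=1}^n\Big|\lim_{l\to\infty}z_i(r_l)-z_i(r_N)\Big|<\infty.$$

Thus $\{\mathbf x^l\}$ is a Cauchy sequence, and its limit is critical by Assertion 2. $\square$

## References

[1] R. Liu, S. Cheng, X. Liu, L. Ma, X. Fan, and Z. Luo. A bridging framework for model optimization and deep propagation. *NeurIPS*, 2018, with supplemental materials.

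[2] H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Mathematical Programming*, 137, 2013.

[3] J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming*, 146, 2014.

[4] J. Bolte, A. Daniilidis, A. S. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 18, 2007.

[5] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48, 1998.

[6] J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. arXiv:1409.8147.

[7] A. S. Lewis and T. Tian. The complexity of first-order optimization methods from a metric perspective. arXiv:2305.03208.

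[8] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet. Characterizations of Łojasiewicz inequalities and applications. arXiv:0802.0826.

[9] A. S. Lewis and T. Tian. Identifiability, the KL property in metric spaces, and subgradient curves. arXiv:2205.02868.

[10] D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bulletin of the London Mathematical Society*, 38, 2006.

[11] A. Daniilidis and D. Drusvyatskiy. Sweeping by a tame process. arXiv:1412.8581.

[12] Y. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140, 2013.

[13] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. arXiv:1402.4419.

[14] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[15] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
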